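# Edge Augmentation Beyond the Zero Forcing Optimum in Directed Laplacian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adding as many edges as possible to a given directed Laplacian network while keeping the dimension of its strong structurally controllable subspace at a target value or above. Abbas, Shabbir, Yazıcıoğlu and Koutsoukos solved this problem with the dimension replaced by its zero forcing bound $\zeta$. For every network with $n$ nodes, $m$ leaders and $m<\zeta<n$, we add at least $\min\{2,\zeta-m\}(n-\zeta)$ edges to their optimal graph and still have dimension $\zeta$. Any further set of edges lowers the dimension itself. Among supergraphs of their graph, our construction is optimal within $2(\zeta-m)^2$ edges, and it is exactly optimal for the target $\zeta+1$. Optimizing over all supergraphs of the input is NP-hard. We then preserve a given distance-based or combined certificate of controllability, with any number of leaders. If the best solution misses $\mu^\star$ edges, our deterministic polynomial-time algorithm misses at most $\min\{2,1+4(\mu^\star/n^2)^{1/3}\}\mu^\star$. Exact optimization is NP-hard even when only one distance must be preserved.

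**Keywords:** Strong structural controllability, maximal supergraphs, zero forcing, approximation algorithms.

## I. Introduction

Extra links make a multi-agent network more tolerant of failures, but they can shrink the set of states that its inputs can reach. For Laplacian dynamics with unknown positive weights, the guaranteed size of this set is the dimension $\gamma$ of the strong structurally controllable subspace (SSCS). Abbas et al. [1] asked for the densest supergraph of a given directed network in which $\gamma$ is at least a prescribed value, and they replaced $\gamma$ by two lower bounds. For the zero forcing (ZF) bound $\zeta$, their main theorem gives an optimal supergraph $G^*$ and its number of edges. For the distance-based bound, they give a randomized algorithm whose guaranteed success probability can be exponentially small. We improve both results.

1) For every network with $m$ leaders and every target $m<k\le\min\{\zeta+1,n\}$, we construct a supergraph of $G^*$ with $\gamma=k$ and count its edges in closed form. For $k=\zeta<n$, it is strictly denser than $G^*$. Every proper supergraph of it has $\gamma<k$ (Theorem III.6).

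2) Among supergraphs of $G^*$ with $\gamma\ge k$, this count is optimal up to an additive term independent of $n$. It is exactly optimal for $k=\zeta+1$. We do not obtain the optimum among all supergraphs of the input, and we prove that this is NP-hard already for $k=\zeta$ (Theorem III.8).

3) For a given certificate of the distance-based bound, or of the combined bound of [3], we approximate the minimum number of missing edges within a factor of two. The factor is $1+o(1)$ when this minimum is $o(n^2)$ (Theorem IV.4). For fixed $k$, the certificate need not be given.

4) We show that the single-pair distance preserving edge augmentation problem of [1] is NP-hard (Theorem IV.6).

Mousavi, Haeri and Mesbahi [2] treated the case $\zeta=n$ with arbitrary nonzero weights. The combined bound is due to Yazıcıoğlu et al. [3], and our construction uses their idea of applying distances after forcing. To prove maximality we also need upper bounds on $\gamma$ that respect positive weights and zero row sums. Undirected distance preserving augmentation was introduced in [4], where unconstrained nodes are placed in a central layer. Our minimum cut algorithm uses a related placement. The survey [5] lists the trade-off between added edges and guaranteed controllability among current challenges.

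## II. Preliminaries and Problem Description

Let $G=(V,E)$ be a loopless directed graph with $n$ nodes. If $(u,v)\in E$, then $u$ is an *in-neighbor* of $v$. We write $d_G(u,v)$ for the directed distance from $u$ to $v$. A *missing edge* is an ordered pair of distinct nodes outside $E$, and $\mu(G)$ is the number of missing edges. An *augmentation* of $G$ is a graph $G'\supseteq G$ on the same nodes. We put $x_+=\max\{x,0\}$.

### A. System Model

A set $V_\ell$ of $m$ nodes, $1\le m<n$, consists of *leaders*. The other nodes are *followers*. For positive edge weights $w$, the dynamics are

$$\dot x=-L_wx+Bu.$$

Here $[L_w]_{uv}=-w(u,v)$ for $(u,v)\in E$, the other off-diagonal entries vanish, and each row sums to zero. The columns of $B$ are the unit vectors $e_\ell$, $\ell\in V_\ell$.

### B. Strong Structural Controllability

The controllable subspace $\mathcal C_w$ is the smallest $L_w$-invariant subspace containing the columns of $B$. The dimension of SSCS is $\gamma(G)=\min_w\dim\mathcal C_w$. Augmentations keep the same leaders.

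### C. Problem Formulation

**Problem** [1]. Given $G$, $V_\ell$ and a target $k$, find an augmentation $G'$ with $\gamma(G')\ge k$ and the most edges, that is, with the least $\mu(G')$.

## III. Adding Edges Beyond the Zero Forcing Bound

### A. Zero Forcing and Staircases

Color the leaders black and the followers white. A black node with exactly one white in-neighbor may *force* that neighbor to turn black. The final black set is the *derived set*, and its size $\zeta$ satisfies $\zeta\le\gamma(G)$ [6].

Let $R=\min\{\zeta,n-1\}-m$. Record the first $R$ forces, with $u_i$ forcing $v_i$, and put $Z_j=V_\ell\cup\{v_1,\dots,v_j\}$. The graph $G^*$ of [1] misses exactly the edges $(x,u_i)$ with $x\notin Z_i$. The main theorem of [1] says that $G^*$ is a densest augmentation preserving $\zeta$, and that

$$\mu(G^*)=\binom{\zeta-m}{2}+(\zeta-m)(n-\zeta).\tag{1}$$

We will replace the last forces by a cheaper structure.

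**Definition** (*Staircase*). A staircase of order $r\ge1$ consists of distinct followers $b_1,\dots,b_r$ and distinct nodes $a_1,\dots,a_{r-1}$ with $a_i\in Y_{i-1}$, where $Y_j=V_\ell\cup\{b_1,\dots,b_j\}$. Its *depth* $t$ is the least $j\ge0$ such that $Y_j$ contains every $a_i$. It defines two graphs on $V$:

- $K$ misses exactly the edges $(x,a_i)$ with $x\notin Y_i$.
- $H$ is obtained from $K$ by adding all $(x,a_i)$ with $i>t$ and $x\notin Y_r$.

Note that $t\le(r-2)_+$, and that $b_t$ is one of the $a_i$ if $t>0$. Direct counting gives

$$\mu(H)=\binom r2+t(n-m-r).\tag{2}$$

**Proposition III.1.** *For every staircase, $\gamma(H)\ge m+r$.*

*Proof.* If $r=1$, then $H$ is complete and the claim is clear. Let $r\ge2$ and fix $w$. For $i\le t$, the vector $L_we_{a_i}$ is supported on $Y_i$ and is nonzero at $b_i$. By induction, $e_z\in\mathcal C_w$ for all $z\in Y_t$.

Hence $L_we_{a_i}\in\mathcal C_w$ for all $i<r$. This vector is nonzero at $b_i$ and zero at $b_{i+1},\dots,b_r$. Since $(b_r,a_{r-1})$ is missing, the $b_r$ entry of $L_w^2e_{a_{r-1}}$ is the total weight of the two-edge paths from $b_r$ to $a_{r-1}$. One such path passes through $b_{r-1}$, so the entry is positive. These $r$ vectors are independent on the coordinates $b_1,\dots,b_r$, where the $m$ columns of $B$ vanish. ∎

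### B. Upper Bounds on the Dimension of SSCS

Consider a graph $G'$ in which every node has a path to a leader. Let $V_\ell\subseteq Z\subsetneq V$ and $F=V\setminus Z$. A *filling* is a nonnegative $F\times V$ matrix $M$ such that $M_{xy}>0$ exactly when $x=y$ or $(x,y)$ is an edge of $G'$. Write $M=[M_Z\ \ A]$, with $A$ of size $F\times F$. The next lemma combines output injection, as in [7], with a standard diagonal rescaling.

**Lemma III.2.** *Let $M$ be a filling whose columns indexed by $J\subseteq F$ are entrywise positive. Let $p\in\mathbb R^F$ be entrywise positive.*

*(a) Suppose a subspace $S$ contains $p$ and the columns of $M_Z$, and $Ax\in S$ whenever $x\in S$ vanishes on $J$. Then $\gamma(G')\le|Z|+\dim S$.*

*(b) Let $C$ consist of $p$ and the columns of $M$ outside $J$. Let $S_0$ be the space of vectors in the range of $C$ that vanish on $J$. Then*

$$\gamma(G')\le|Z|+\operatorname{rank}[M_Z\ \ p]+\dim S_0.$$

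*Proof.* (a) The rule $x|_J\mapsto-Ax+S$ is a well-defined linear map from $S|_J$ to $\mathbb R^F/S$. Lifting and extending it gives a matrix $A'$, zero outside the columns $J$, with $(A+A')S\subseteq S$. Adding a large multiple of $p$ to each column in $J$ preserves this inclusion and makes those columns positive. We may therefore assume that $AS\subseteq S$.

Take $\theta$ larger than the spectral radius of $A$, and set

$$\phi=(\theta I-A)^{-1}M_Z\mathbf 1=\sum_{i\ge0}\theta^{-i-1}A^iM_Z\mathbf 1.$$

Every node has a path to $Z$, so $\phi$ is positive. Extend it by $\phi_z=1$ on $Z$. Put $w(x,y)=M_{xy}\phi_y/\phi_x$ on edges with $x\in F$, and give the other edges weight one. The weights leaving $x\in F$ sum to $\theta-M_{xx}$. With $\Delta=\operatorname{diag}(\phi|_F)$, the rows $F$ of $-L_w$ are therefore

$$\Delta^{-1}[\,M_Z\quad(A-\theta I)\Delta\,].$$

Thus $\mathbb R^Z\oplus\Delta^{-1}S$ is invariant and contains $\mathcal C_w$.

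(b) Take $S=\operatorname{range}[M_Z\ \ p]+AS_0$. This space lies in the range of $C$, so its vectors that vanish on $J$ belong to $S_0$. Part (a) applies. ∎

Call a nonnegative matrix *rigid* if every nonnegative matrix with the same support has independent columns. Up to transposition, these are the nonnegative L-matrices [8]. A family of sets is *two-colorable* if its elements can be colored with two colors so that no member is monochromatic. Seymour [9] proved that a minimal non-two-colorable family of nonempty sets has at least as many members as its union has elements.

**Lemma III.3.** *A rigid matrix with $c$ columns has at least $\binom c2$ zeros. If equality holds, its columns can be partitioned into sets $T_1,T_2,\dots$ of size at most $8$ such that, for every $j$, at least $|T_1\cup\dots\cup T_j|$ rows vanish outside $T_1\cup\dots\cup T_j$.*

*Proof.* We use induction, the case $c=0$ being trivial. The supports of the nonzero rows are not two-colorable. Otherwise we could choose the positive entries so that a $\pm1$ vector lies in the kernel. Take a minimal non-two-colorable subfamily $\mathcal R$, with union $T$ of size $s$. Then $|\mathcal R|\ge s$.

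Let $X$ be a largest member, of size $\sigma$. For each $x\in X$, some member meets $X$ exactly in $\{x\}$. This follows from Lovász's recoloring argument [10]. Two-color $\mathcal R\setminus\{X\}$, which leaves $X$ monochromatic, and switch the color of $x$. Some member is now monochromatic. It contains $x$ and no other element of $X$.

These $\sigma$ members each omit at least $\sigma-1$ elements of $T$. Every other member omits at least $s-\sigma$. So the number of zeros in the rows $\mathcal R$ and columns $T$ is at least

$$\sigma(\sigma-1)+(s-\sigma)^2=\binom s2+\frac{(2\sigma-s)(2\sigma-s-1)}2\ge\binom s2.\tag{3}$$

These rows vanish outside $T$, which gives at least $s(c-s)$ more zeros. It also shows that deleting the rows $\mathcal R$ and columns $T$ leaves a rigid matrix. The total is at least $\binom s2+s(c-s)+\binom{c-s}2=\binom c2$.

If equality holds, it holds at every step, so $2\sigma-s\in\{0,1\}$. For $s\ge2$ we then have $\sigma<s$, which forces $|\mathcal R|=s$. Each member has size $\sigma$ or $s-\sigma+1$, and hence size at least $s/2$. A uniformly random coloring leaves some member monochromatic with probability at most $s2^{1-s/2}$. This probability is one, so $s\le8$. Put $T_1=T$ and apply induction to the remaining matrix. ∎

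**Proposition III.4.** *For every staircase, each $G'\supseteq K$ has $\gamma(G')\le m+r$. If $\gamma(G')=m+r$, then $\mu(G')\ge\mu(H)$.*

*Proof.* Every node of $K$ has a path to a leader. Indeed, $b_i$ has an edge to $a_i\in Y_{i-1}$ for $i<r$. Also, $Y_{r-1}$ contains a node other than the $a_i$, and this node receives edges from all others.

Let $s\in\{0,\dots,t\}$ be largest such that $G'$ adds to $K$ no edge into $a_1,\dots,a_s$. Apply Lemma III.2(b) with $Z=Y_s$ and $J=F\setminus\Sigma$, where $\Sigma=F\cap\{a_1,\dots,a_{r-1}\}$. The columns $a_1,\dots,a_s$ vanish. All columns other than the $a_i$ are positive, and we set those in $Z$ equal to $p$. Then

$$\operatorname{rank}[M_Z\ \ p]\le r-s-|\Sigma|,\qquad\dim S_0\le|\Sigma|.\tag{4}$$

This gives $\gamma(G')\le m+r$. Suppose now that $\gamma(G')=m+r$. Both bounds in (4) are then attained for all choices of the remaining entries.

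Assume $s<t$, so that $b_t\in\Sigma$. Row $b_{s+1}$ is positive in each of the columns $a_{s+1},\dots,a_{r-1},p$. Each of these columns has a second positive entry. It comes from the added edge in column $a_{s+1}$, from row $b_i$ in column $a_i$ for $i>s+1$, and from row $b_r$ in $p$. In each column, choose the entry in row $b_{s+1}$ to be the sum of the other entries. Every vector in the range of $C$ satisfies the same relation. Hence $e_{b_t}\notin S_0$ and $\dim S_0<|\Sigma|$, a contradiction.

Thus $s=t$ and $\Sigma=\emptyset$. By (4), the columns $a_{t+1},\dots,a_{r-1},p$ form a rigid matrix. Its zeros are missing edges, so Lemma III.3 gives

$$\mu(G')\ge\sum_{i=1}^t(n-m-i)+\binom{r-t}2=\mu(H).\qquad∎$$

### C. Edge Augmentation Algorithm Using Staircases

For $0\le j\le R$, let $\rho_j$ be the number of indices $i>j$ with $u_i\in Z_j$. We have $\rho_j=\rho_{j-1}$ if $v_j$ is one of the $u_i$, and $\rho_j=\rho_{j-1}-1$ otherwise. In particular, $\rho_j$ is nonincreasing, and $j+\rho_j$ grows by zero or one at each step.

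> **Algorithm 1: Staircase Edge Augmentation**
>
> **Given** $G$, $V_\ell$ and $m<k\le\min\{\zeta+1,n\}$. Put $r=k-m$.
>
> 1. Record the forces $(u_i,v_i)$, $1\le i\le R$.
> 2. Set $t=\min\{j:j+\rho_j\ge r-1\}$.
> 3. Select the first $t$ forces, and $r-1-t$ later forces with $u_i\in Z_t$.
> 4. Name the selected forces $(a_1,b_1),\dots,(a_{r-1},b_{r-1})$ in chronological order. Choose $b_r\notin Z_R$.
> 5. **Return** the graph $H$ of this staircase.

The index $t$ exists and is at most $r-1$, because $r-1\le R$. If $t>0$, minimality gives $t+\rho_t=r-1$ and $\rho_t=\rho_{t-1}$. Then all eligible forces are selected, including one by $v_t$. So the staircase has depth exactly $t$. In every missing edge $(x,a_i)$ of $H$, the node $x$ is still white just after $a_i$ forces. Therefore $H\supseteq G^*$.

**Proposition III.5.** *Let $H$ be returned by Algorithm 1. If $G'\supseteq G^*$ and $\gamma(G')\ge k$, then $\mu(G')\ge\mu(H)-2R^2$.*

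*Proof.* Let $W=V\setminus Z_R$. By (2),

$$\mu(H)-t(|W|-R)=\binom r2+t(2R-r)\le2R^2.$$

It suffices to prove $\mu(G')\ge t(|W|-R)$, and we may assume $t>0$ and $|W|>R$. Call $u_i$ *closed* if it has at most $R$ in-neighbors from $W$ in $G'$. Let $c_j$ count the closed nodes among $u_1,\dots,u_j$. We must show $c_R\ge t$.

The graph $G^*$ is the graph $K$ of a staircase of order $R+1$, so every node has a path to a leader. Apply Lemma III.2(b) with $Z=V_\ell$, and let $J$ consist of the followers other than the $u_i$. Set the columns of the nonforcing leaders equal to $p$. Choose the positive entries of the columns $u_1,\dots,u_R,p$ generically. The rank of these columns on the rows $J$ is then the size $\nu$ of a largest matching of rows to columns along positive entries. Since $\rho_0$ leaders force,

$$r\le(\rho_0+1)+(R+1-\nu).\tag{5}$$

Exactly $\rho_0-\rho_j$ of $v_1,\dots,v_j$ lie in $J$, and row $v_h$ is positive in every column $u_i$ with $i\ge h$. Consider the bipartite graph joining $v_h\in J$ to the closed $u_i$ with $i\ge h$. For some $j$, a minimum vertex cover contains all rows with $h\le j$ and all closed columns with $i>j$. By König's theorem, there is a matching of size at least $\rho_0-\rho_j+c_R-c_j$.

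Each of the other $R-c_R+1$ columns, including $p$, has at least $R+1$ positive entries in $W$. They can be matched greedily into $W$. Hence $\nu\ge\rho_0-\rho_j-c_j+R+1$, and (5) gives

$$r-1\le\rho_j+c_j.$$

Since $c_j\le j$, the definition of $t$ implies $j\ge t$. Thus $c_j\ge r-1-\rho_t=t$. ∎

**Theorem III.6.** *Let $G$ be any directed network and let $m<k\le\min\{\zeta+1,n\}$. Algorithm 1 returns a graph $H\supseteq G^*\supseteq G$ with*

$$n(n-1)-\binom{k-m}2-t(n-k)$$

*edges, where $t\le(k-m-2)_+$. Moreover:*

*(a) $\gamma(H)=k$, and every proper augmentation of $H$ has $\gamma<k$.*

*(b) An augmentation of $G^*$ with $\gamma\ge k$ has at most $2(\zeta-m)^2$ more edges than $H$. If $k=\min\{\zeta+1,n\}$, it has no more edges than $H$.*

*(c) If $k=\zeta$, the number of edges of $H$ exceeds that of $G^*$ by*

$$(\zeta-m-t)(n-\zeta)\ge\min\{2,\zeta-m\}(n-\zeta).$$

*Proof.* The count is (2), and (c) follows from (1). Propositions III.1 and III.4 give (a). The first claim of (b) follows from Proposition III.5. If $k=\min\{\zeta+1,n\}$, all $R$ forces are selected. Then $K=G^*$, and Proposition III.4 gives the second claim. ∎

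Algorithm 1 takes $O(n^2)$ time, as does the algorithm of [1]. Since $G^*$ has the same recorded forces as $G$, part (b) limits every augmentation rule that uses only this record.

**Remark III.7.** Sparse networks allow larger targets. Suppose $m<k\le\min\{\zeta+m+1,n\}$ and every in-degree is at most $(n-k)/m$. Put $r=k-m$ and perform $j=(r-m-1)_+$ forces. Choose $r-1-j\le m$ of the $m$ black nodes that have not forced. Of the $n-k+r-j$ white nodes, at least $r-j$ have no edge to a chosen node. These choices complete a staircase of depth at most $j$ with $H\supseteq G$. Thus part (a) holds for an augmentation missing at most $\binom{k-m}2+(k-2m-1)_+(n-k)$ edges.

### D. Hardness of the Unrestricted Optimum

**Theorem III.8.** *The Problem of Section II-C is NP-hard, even for $k=\zeta$.*

*Proof.* Let $\Gamma$ be an undirected graph, and write $\mathcal N[X]$ for the closed neighborhood of $X$. The pathwidth $\operatorname{pw}(\Gamma)$ is the least $q$ such that, in some vertex ordering, every prefix $X$ has $|\mathcal N[X]|-|X|\le q$ [11]. Computing it is NP-hard [12].

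Also, $\operatorname{pw}(\Gamma)+1$ is the least clique number of an interval supergraph. Replacing each vertex by nine adjacent twins multiplies this number by nine. For one inequality, repeat each interval nine times. For the other, replace the intervals of each set of twins by their intersection and use the Helly property. Hence it is NP-hard to distinguish $\operatorname{pw}(\Gamma)\le q$ from $\operatorname{pw}(\Gamma)\ge q+9$.

Let $\Gamma$ have $N$ vertices and put $r=N+2$. The leaders are a node $z_0$ and a node $\ell_x$ for each vertex $x$, so $m=r-1$. The followers are nodes $z_1,\dots,z_r$, a node $y_x$ for each $x$, $q+1$ *spares*, and $r^2$ *fillers*. The missing edges of $G$ are:

- $(y_x,\ell_{x'})$ for $x\notin\mathcal N[\{x'\}]$;
- $(v,\ell_x)$ for every spare $v$ and every $x$;
- $(v,z_{i-1})$ for $1\le i\le r$ and every follower $v\notin\{z_1,\dots,z_i\}$.

The nodes $z_1,\dots,z_r$ are forced in turn, and the fillers prevent any other force. So $\zeta=m+r$. Set $k=\zeta$.

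Suppose the ordering $x_1,\dots,x_N$ shows $\operatorname{pw}(\Gamma)\le q$. Put $a_1=z_0$, $b_1=z_1$ and $a_{i+1}=\ell_{x_i}$. Among the spares and the nodes $y_x$, at least $N+1-i$ have no edge to $\ell_{x_1},\dots,\ell_{x_i}$. Choose distinct such nodes $b_{i+2}$ for $i=N,N-1,\dots,0$. This staircase has depth zero, and it gives an augmentation with $\gamma=k$ and $\mu=\binom r2$.

Conversely, suppose $G'\supseteq G$ has $\gamma(G')\ge k$ and $\mu(G')\le\binom r2$. Some set $J$ of $r$ fillers meets no missing edge. In particular, every node has a path to a leader. Take $Z=V_\ell$ and consider the matrix $C'=[M_Z\ \ p]$, which has $r$ columns.

We claim that $C'$ is rigid. Otherwise, choose its entries so that $C'\xi=0$ for some $\xi\ne0$. The rows $J$ are positive, so we can perturb them within $\xi^\perp$ to span $\xi^\perp$. Then zero is the only vector in $S=\operatorname{range}C'$ that vanishes on $J$. Lemma III.2(a) gives $\gamma(G')\le m+r-1$, a contradiction.

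The equality case of Lemma III.3 now applies. Order the vertices $x$ by decreasing index of the block $T_j$ containing $\ell_x$. Let $X$ be a nonempty prefix ending at a block boundary. At least $N-|X|$ rows vanish on all columns $\ell_x$, $x\in X$. Only the spares and the nodes $y_x$ with $x\notin\mathcal N[X]$ can do so. Hence $|\mathcal N[X]|-|X|\le q+1$. Every nonempty prefix extends to such a prefix by at most seven vertices, so $\operatorname{pw}(\Gamma)\le q+8$. ∎

## IV. Adding Edges through Distance-based and Combined Bounds

### A. Certificates as Distance Requirements

**Definition** (*Certificate*). A certificate of value $k$ consists of a possibly empty sequence of forces $(u_i,v_i)$, with resulting black set $Z$, together with nodes $x_1,\dots,x_k\in V$ and $z_1,\dots,z_k\in Z$. Each $d_G(x_i,z_i)$ must be finite, and

$$d_G(x_i,z_i)<d_G(x_j,z_i)\qquad(i<j).$$

Without forces, this is a pseudo-monotonically increasing sequence [13]. The largest value of a certificate is the combined bound $\kappa(G)$. It is at least as large as both bounds used in [1], and $\kappa(G)\le\gamma(G)$ [3].

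Distances cannot increase under augmentation. A certificate therefore remains valid in $G'\supseteq G$ if

$$d_{G'}(x,u_i)\ge2\quad(x\notin Z_i),\qquad d_{G'}(x_j,z_i)\ge d_G(x_i,z_i)+1\quad(i<j).\tag{6}$$

By *preserving* the certificate we mean satisfying (6). Without forces, these are the conditions tested by the randomized algorithm of [1].

More generally, let $\lambda:V\times V\to\{0,\dots,n\}$ satisfy $\lambda\le d_G$. Call an augmentation *feasible* if $d_{G'}\ge\lambda$. Fix a densest feasible augmentation, let $\mathcal M$ be its set of missing edges, and put $\mu^\star=|\mathcal M|$. Define

$$g_b(v)=\max_a\big(\lambda(a,b)-d_G(a,v)\big)_+,\qquad h_b(v)=\min\{n,d_G(v,b)\},$$

$$\Phi_i=\{(u,v):g_b(u)>h_b(v)+i\text{ for some }b\},\qquad i=1,2.$$

Both $g_b$ and $h_b$ drop by at most one along each edge of $G$.

**Observation IV.1.** *If $G'$ is feasible, then $d_b=\min\{n,d_{G'}(\cdot,b)\}$ satisfies $g_b\le d_b\le h_b$ and drops by at most one along each edge of $G'$. Hence $d_{G'}(u,v)>i$ for $(u,v)\in\Phi_i$. In particular, $\Phi_2\subseteq\Phi_1\subseteq\mathcal M$.*

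The inequality $g_b\le d_b$ follows from $\lambda(a,b)\le d_G(a,v)+d_{G'}(v,b)$. The rest is immediate.

### B. Adding Edges Using a Matching

Choose $X,Y\subseteq V$ with $|X|+|Y|$ minimum such that each $(u,v)\in\Phi_2$ has $u\in Y$ or $v\in X$. This is a bipartite vertex cover problem. Obtain $G_1$ from $G$ by adding all edges $(u,v)\notin\Phi_1$ with $u\notin Y$ and $v\notin X$.

**Proposition IV.2.** *The graph $G_1$ is feasible, and $\mu(G_1)\le2\mu^\star$.*

*Proof.* A path from $a$ to $b$ shorter than $\lambda(a,b)$ must use a new edge. Let $u$ be the tail of its first new edge and $v$ the head of its last, so $u\notin Y$ and $v\notin X$. If the subpath from $u$ to $v$ has length $i$, then $g_b(u)>h_b(v)+i$. For $i=1$, this puts the new edge in $\Phi_1$. For $i\ge2$, it makes $(u,v)$ an uncovered pair of $\Phi_2$. Both are impossible.

By König's theorem, $\Phi_2$ has a matching of size $\tau=|X|+|Y|$. Let $U$ and $W$ be its sets of tails and heads. Then $Y\subseteq U$, $X\subseteq W$, $|U\setminus Y|=|X|$ and $|W\setminus X|=|Y|$. Put $\mu_0=|\mathcal M\cap(U\times W)|$. For each matched pair $(u,v)$ and each $z\in V$, one of $(u,z)$ and $(z,v)$ lies in $\mathcal M$. Thus

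$$n\tau\le|\mathcal M\cap(U\times V)|+|\mathcal M\cap(V\times W)|\le\mu^\star+\mu_0.$$

Every missing edge of $G_1$ lies in $(Y\times V)\cup(V\times X)$, in $(U\setminus Y)\times(W\setminus X)$, or in $\Phi_1\setminus(U\times W)$. Therefore

$$\mu(G_1)\le(n\tau-|X||Y|)+|X||Y|+(\mu^\star-\mu_0)\le2\mu^\star.\qquad∎$$

### C. Adding Edges Using a Minimum Cut

For each $b$, we now place the nodes in two consecutive layers, as far as $g_b$ and $h_b$ allow. A *centered labeling* consists of integers $c_b,f_b(v)\in\{0,\dots,n\}$ with

$$g_b(v)\le f_b(v)\le h_b(v),\qquad\min\{c_b,h_b(v)\}\le f_b(v)\le\max\{c_b+1,g_b(v)\}.\tag{7}$$

Let $G_f$ miss exactly the pairs $(u,v)$ with $f_b(u)\ge f_b(v)+2$ for some $b$. Define

$$P=\{(u,v)\notin\Phi_1:f_b(u)\ge h_b(v)+2\text{ for some }b\},$$

$$Q=\{(u,v)\notin\Phi_1:g_b(u)\ge f_b(v)+2\text{ for some }b\}.$$

Let $G_2=G_f$ for a centered labeling that minimizes $|P|+|Q|$.

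**Proposition IV.3.** *The graph $G_2$ is feasible and can be computed with one minimum cut. If $\eta=(\mu^\star/n^2)^{1/3}\le1/4$, then $\mu(G_2)\le(1+4\eta)\mu^\star$.*

*Proof.* *Feasibility.* Suppose $f_b(u)\ge f_b(v)+2$. Then $f_b(v)<c_b$ or $f_b(u)>c_b+1$. By (7), $f_b(v)=h_b(v)$ or $f_b(u)=g_b(u)$. So $h_b$ or $g_b$ drops by at least two from $u$ to $v$, and $(u,v)\notin E$. We also get $(u,v)\in\Phi_1\cup P\cup Q$. Hence $G_f\supseteq G$ and

$$\mu(G_f)\le|\Phi_1|+|P|+|Q|.\tag{8}$$

Since $f_b(b)=0$, we have $d_{G_f}(a,b)\ge f_b(a)\ge\lambda(a,b)$.

*Computation.* Use the Boolean variables $[c_b\ge i]$ and $[f_b(v)\ge i]$, each implying the variable with the next lower threshold. The first part of (7) fixes some variables. The second part says

$$[c_b\ge i]\Rightarrow[f_b(v)\ge i]\quad(i\le h_b(v)),\qquad[f_b(v)\ge i]\Rightarrow[c_b\ge i-1]\quad(i>g_b(v)).$$

For $(u,v)\notin\Phi_1$, introduce Boolean variables $\pi_{uv}$ and $\chi_{uv}$, and require for every $b$ that

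$$[f_b(u)\ge h_b(v)+2]\Rightarrow\pi_{uv},\qquad\chi_{uv}\Rightarrow[f_b(v)\ge g_b(u)-1].$$

For a fixed labeling, the minimum of $\sum(\pi_{uv}+1-\chi_{uv})$ is $|P|+|Q|$. Minimizing a linear function of Boolean variables under implications reduces to one minimum cut [14]. There are $O(n^3)$ variables and implications.

*Approximation.* By (8), it suffices to exhibit one good labeling. Let $d_b$ be the functions of Observation IV.1 for the optimal graph, and put $D=\lfloor\eta n\rfloor+1$. Let $\alpha_b$ and $\beta_b$ be the $D$-th smallest and $D$-th largest values of $d_b$, counted with multiplicity. Since $2D\le n+1$, we have $\alpha_b\le\beta_b$. Also $\beta_b\le\alpha_b+1$, because otherwise at least $D^2>\mu^\star$ edges would be missing. Set $c_b=\alpha_b$ and

$$f_b(v)=\begin{cases}\min\{\alpha_b,h_b(v)\}&\text{if }d_b(v)<\alpha_b,\\ \max\{\beta_b,g_b(v)\}&\text{if }d_b(v)>\beta_b,\\ d_b(v)&\text{otherwise.}\end{cases}$$

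This labeling satisfies (7).

Let $(u,v)\in P$, with witness $b$. Since $(u,v)\notin\Phi_1$, we have $g_b(u)<f_b(u)$, and so $f_b(u)\le\beta_b$. Thus $d_b(v)\le\beta_b-2$, and $v$ is the head of at least $D$ pairs of $\mathcal M$. Similarly, $(u,v)\in Q$ gives $f_b(v)<h_b(v)$, so $f_b(v)\ge\alpha_b$ and $d_b(u)\ge\alpha_b+2$. Then $u$ is the tail of at least $D$ pairs of $\mathcal M$. It follows that

$$|P\cap Q|\le(\mu^\star/D)^2\le\eta\mu^\star.$$

Next let $(u,v)\in P\setminus\mathcal M$, with witness $b$. Then $d_b(u)\le d_b(v)+1<f_b(u)$. The label of $u$ was raised, so $f_b(u)\le\alpha_b$ and $d_b(v)\le\alpha_b-2$. Hence $v$ is the head of at least $n-D+1$ pairs of $\mathcal M$ and of at most $D-1$ other pairs. Summing over such $v$ gives

$$|P\setminus\mathcal M|\le\frac{D-1}{n-D+1}\,\mu^\star\le\frac{\eta}{1-\eta}\,\mu^\star.$$

For $(u,v)\in Q\setminus\mathcal M$, the label of $v$ was lowered, so $d_b(u)\ge\beta_b+2$. Counting by tails gives the same bound. Finally,

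$$|\Phi_1|+|P|+|Q|\le\mu^\star+|P\setminus\mathcal M|+|Q\setminus\mathcal M|+|P\cap Q|\le\Big(1+\frac{2\eta}{1-\eta}+\eta\Big)\mu^\star,$$

which is at most $(1+4\eta)\mu^\star$. ∎

> **Algorithm 2: Edge Augmentation under Distance Requirements**
>
> **Given** $G$ and $\lambda\le d_G$.
>
> 1. Compute $g_b$, $h_b$, $\Phi_1$ and $\Phi_2$.
> 2. Compute $G_1$ by bipartite matching and $G_2$ by a minimum cut.
> 3. **Return** the denser of $G_1$ and $G_2$.

**Theorem IV.4.** *For all distance requirements $\lambda\le d_G$, Algorithm 2 returns, in deterministic polynomial time, a feasible augmentation $G'$ with*

$$\mu(G')\le\min\Big\{2,\ 1+4\big(\mu^\star/n^2\big)^{1/3}\Big\}\,\mu^\star.$$

*It is optimal if $\lambda\le2$. If $\lambda$ encodes (6) for a certificate of value $k$, then $\gamma(G')\ge k$.*

*Proof.* Combine Propositions IV.2 and IV.3, noting that $1+4\eta>2$ when $\eta>1/4$. If $\lambda\le2$, then $\Phi_2$ is empty and $G_1$ misses only $\Phi_1\subseteq\mathcal M$. The last claim follows from $\kappa\le\gamma$. ∎

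Requirements that come from forces alone have $\lambda\le2$, and Algorithm 2 then returns the graph $G^*$ of [1].

**Corollary IV.5.** *Fix $k$, and suppose some augmentation of $G$ has $\kappa\ge k$. The guarantee of Theorem IV.4 can be attained in polynomial time with $\mu^\star$ defined as the minimum over all such augmentations.*

*Proof.* An optimal graph $G^\circ$ has a certificate with fewer than $k$ forces and with every $d_{G^\circ}(x_i,z_i)<k$. Indeed, once $k$ nodes are black we may stop forcing and take $x_i=z_i$. If one of the distances is at least $k$, we may use the last $k$ nodes of a shortest path instead.

The forcing edges and one shortest path for each $i$ comprise at most $k^2$ edges. Adding them to $G$ gives a subgraph of $G^\circ$ with the same certificate, and $G^\circ$ preserves this certificate. Run Algorithm 2 on each of the $n^{O(k^2)}$ possible choices and keep the best output. ∎

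### D. Hardness for a Single Distance

The distance preserving edge augmentation (DPEA) problem of [1] asks for a densest augmentation that leaves one distance $d_G(a,b)$ unchanged. Its optimal solutions are layered [1], but choosing the layers is hard.

**Theorem IV.6.** *DPEA is NP-hard, even when $d_G(a,b)=7$.*

*Proof.* It is NP-hard to compute the largest number $\omega$ of edges in a complete bipartite subgraph of a bipartite graph [15]. Take an instance with $N$ vertices on each side. Put $q=5N(N^2+8)$ and $s=qN$.

Start with a path $z_7\to\dots\to z_0$, and let $a=z_7$ and $b=z_0$. To *confine* a node $v$ to $[i,j]$, add the edges $(z_{i+1},v)$ and $(v,z_{j-1})$. Add the following nodes:

- $s$ nodes confined to $[1,1]$ and $s$ nodes confined to $[6,6]$;
- $q$ copies of each left vertex, confined to $[2,3]$;
- $q$ copies of each right vertex, confined to $[4,5]$;
- for each nonadjacent left–right pair, a *connector* confined to $[3,4]$, with edges from all copies of the right vertex and to all copies of the left vertex.

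Call an integer labeling *admissible* if $z_i$ has label $i$ and labels drop by at most one along each edge. Such a labeling puts each node in its interval. Adding all edges that drop by at most one then gives an augmentation with $d(a,b)=7$. Conversely, the distances to $b$ in any such augmentation are admissible. So the optimum $\mu^\star$ is the least number of unordered pairs whose labels differ by at least two.

Suppose $x$ left copies have label $2$ and $y$ right copies have label $5$. The connectors can be labeled exactly when every such left copy and every such right copy come from adjacent vertices. Taking $x=y=0$ shows $d_G(a,b)=7$, and the maximum of $xy$ is $q^2\omega$. The $4s$ nodes in the first three items contribute

$$3s^2+s(s-x)+s(s-y)+\big(s^2-(s-x)(s-y)\big)=5s^2-xy$$

pairs. Pairs involving a path node or a connector number at most $(N^2+8)(4s+N^2+8)<q^2$. Hence $0\le\mu^\star-5s^2+q^2\omega<q^2$, and $\mu^\star$ determines $\omega$. ∎

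## V. Numerical Illustration

The table evaluates (1) and Theorem III.6 and involves no simulation. The first row is the six-node example of [1], in which each leader forces once. In the second row, each leader forces once, and then each node just forced does so once.

| $n$ | $m$ | $\zeta$ | Edges of $G^*$ | Edges of $H$, $k=\zeta$ | Edges of $H$, $k=\zeta+1$ |
|---|---|---|---|---|---|
| 6 | 2 | 4 | 25 | 29 | 27 |
| 100 | 20 | 60 | 7520 | 8360 | 8300 |

In the first row, Algorithm 1 deterministically attains the counts reported in [1] for the randomized algorithm.

## VI. Conclusion

Whenever $m<\zeta<n$, the ZF-optimal graph admits more edges without losing the guarantee $\gamma\ge\zeta$. Staircases supply such edges, and the resulting graph is maximal for the exact dimension of SSCS. For a given distance-based or combined certificate, a matching and a minimum cut approximate the number of missing edges within a factor of two. They are asymptotically optimal when the optimum misses $o(n^2)$ edges. Exact optimization is NP-hard both under the constraint on $\gamma$ and under distance requirements. We leave open whether the factor two can be lowered, and how far the additive term in Theorem III.6(b) can be reduced.
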